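\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bk}{\mathbf{k}}
\allowdisplaybreaks

\begin{document}

\title{Identification and Root-$T$ Estimation from a Single Excursion Area under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected excursion area of a standardized Gaussian field does not depend on its covariance. We show that the covariance can nevertheless be recovered from the time series of this area at one nonzero threshold, for a large class of isotropic sphere-cross-time fields whose spatial mean has long memory. Under power-law conditions on the memory, the law of the series determines the monotone rearrangement of the covariance at every lag. Among fields with finite gradient variance and no antipodal symmetry, it therefore determines the Adler--Taylor metric factor and, for analytic covariances, the whole angular power spectrum. We then consider regular parametric models with finitely many long memory multipoles and analytic covariances peaked at distance zero. For these models, polynomials in lagged areas satisfy enough short memory cointegrating relations to estimate all the parameters at rate $\sqrt{T}$, with a Gaussian limit. This holds at every interior parameter value, however close the memory parameters are to $1/2$.

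\begin{itemize}
\item Keywords and Phrases: Sphere-cross-time Random Fields, Excursion Area, Long Memory, Polynomial Cointegration, Identifiability

\item AMS Classification: 60G60; 62M10, 62M40, 62F12
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sphere-cross-time random fields and their excursion area}

Let $Z=\{Z(x,t),\ (x,t)\in\mathbb{S}^2\times\mathbb{Z}\}$ be a measurable Gaussian field with mean zero and variance one, isotropic in space and stationary in time. We write $dx$ for the uniform \emph{probability} measure on $\mathbb{S}^2$ and take real spherical harmonics $Y_{\ell m}$ which are orthonormal for it, with $Y_{00}=1$. Then
\begin{gather*}
Z(x,t)=\sum_{\ell\ge0}\sum_{m=-\ell}^{\ell}a_{\ell m}(t)Y_{\ell m}(x),\\
\E[Z(x,t)Z(y,t+\tau)]=\Gamma(\langle x,y\rangle,\tau),\qquad
\Gamma(z,\tau)=\sum_{\ell\ge0}(2\ell+1)C_\ell(\tau)P_\ell(z).
\end{gather*}
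Here $P_\ell$ is the Legendre polynomial, and the $a_{\ell m}(\cdot)$ are independent Gaussian sequences with autocovariance $C_\ell$. The numbers $C_\ell(0)$ form the angular power spectrum, and the monopole $a_{00}(t)$ is the spatial mean of the field. The multipole $\ell$ has long memory if $C_\ell(\tau)\sim b_\ell\tau^{2d_\ell-1}$ with $b_\ell>0$ and $0<d_\ell<\frac12$. The Adler--Taylor metric factor \cite{AT} is the variance of a directional derivative of the field,
\[
\sigma_1^2=\sum_{\ell\ge0}(2\ell+1)C_\ell(0)\frac{\ell(\ell+1)}{2}=\partial_z\Gamma(1,0).
\]

We fix a threshold $u\neq0$ and observe one number at each time, the fraction of the sphere on which the field exceeds $u$:
\[
A(u;t)=\int_{\mathbb{S}^2}\mathbf{1}_{\{Z(x,t)>u\}}dx
=1-\Phi(u)+\sum_{q\ge1}\frac{\phi(u)H_{q-1}(u)}{q!}\int_{\mathbb{S}^2}H_q(Z(x,t))\,dx .
\]
The second expression is the chaos expansion in Hermite polynomials $H_q$, see \cite{MRV21}. It shows two obstacles to inference. The mean of the area says nothing about $\Gamma$. Moreover, when some $d_\ell$ is near $\frac12$, many chaotic components have long memory and time averages converge very slowly.

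Limit theorems for such averages go back to \cite{BM,DM,Taqqu}. For geometric functionals of time dependent fields, see \cite{MRV21,MRV24,LRM} and the recent Hilbert space theory of \cite{DRZ}. On the statistical side, Giraitis and Taqqu \cite{GT} proved that Whittle's estimator can lose both the rate $\sqrt T$ and its Gaussian limit when a long memory Gaussian series is seen through a nonlinear function. The parametric rate is known for directly observed series \cite{Dahlhaus}, and local asymptotic normality has recently been proved for a scalar fractional signal in additive log-chi-square noise \cite{ZX}.

Long memory series are fractionally cointegrated when a combination of them has shorter memory; see \cite{Robinson}, and \cite{AM} for polynomial relations. Our starting point is the discovery by Caponera, Marinucci and Vidotto \cite{CMV} that excursion areas and boundary lengths are cointegrated in this sense. They proposed to use the phenomenon for faster inference, and estimated $\sigma_1$ by a narrow-band regression of length on area. Their rates are conditional on a conjecture about averaged periodograms, and they deteriorate as $d_*=\max_{\ell\ge1}d_\ell$ approaches $\frac12$.

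The aim of this paper is to show that both obstacles can be overcome by cointegrating the area with products of its own lagged values. No boundary length and no second threshold are needed. We always assume that the monopole has long memory; the precise conditions are listed in Section \ref{sec:resp}.

\begin{itemize}
\item Under nonparametric power-law conditions, the law of $A(u;\cdot)$ determines the law of the area series at every other threshold, and the distribution of the values of $\Gamma(\cdot,\tau)$ at every lag. Among fields with $\sigma_1<\infty$ and a nonzero odd multipole, it determines $\sigma_1$ and, if $\Gamma(\cdot,0)$ is analytic, every $C_\ell(0)$ (Theorem \ref{thm:id}).

\item In regular parametric models with finitely many long memory multipoles and peaked analytic covariances, every direction in the parameter space changes the mean of some \emph{short memory} polynomial in the areas (Theorem \ref{thm:coint}).

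\item In the same models, $A(u;1),\dots,A(u;T)$ yield a $\sqrt T$-consistent and asymptotically normal estimator of the whole parameter, for all values of the $d_\ell$ in $(0,\frac12)$ (Theorem \ref{thm:est}). For the model simulated in \cite{CMV}, this is the rate available to an observer of the entire field.
\end{itemize}

Three earlier ideas enter our argument. Reading the memory of a functional from the effect of a shift on its mean is the idea behind the power rank of Ho and Hsing \cite{HH}. Our moment conditions are orthogonal to such shifts to high order, in the sense of \cite{WL,MSZ,BJNW}; the difficulty here is to prove that orthogonalization leaves any information. Finally, Tudor and Viens \cite{TV} found that the error of a quadratic variation of the Rosenblatt process reproduces the process itself, and used this to cancel it. In a similar spirit, we cancel long memory terms by means of products of observations.

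\medskip
\noindent\textbf{Notation.} The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $K$ denotes a positive constant whose value may vary. Limits of power series are taken coefficient by coefficient. For a power series, $O(|h|^N)$ means that all its terms have degree at least $N$ in the variables $h$.

\subsection{Memory of an observable \emph{vs} its response to a shift}\label{sec:resp}

Put $\alpha_\ell=1-2d_\ell$. Identification will be proved under either of two conditions.

\begin{itemize}
\item \textbf{Condition A.} (\emph{Finitely many leading multipoles}) There are a finite set $\I\ni0$ and numbers $b_\ell>0$, $\alpha_\ell\in(0,1)$, $\ell\in\I$, such that for $\tau\geq1$
\[
\Gamma(z,\tau)=\sum_{\ell\in\I}(2\ell+1)b_\ell\tau^{-\alpha_\ell}P_\ell(z)+R(z,\tau),
\qquad \|R(\cdot,\tau)\|_\infty=o(\tau^{-\overline\alpha}).
\]
Here $\overline\alpha=\max_{\I}\alpha_\ell$; we also write $\underline\alpha=\min_{\I}\alpha_\ell$.

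\item \textbf{Condition A$'$.} (\emph{Dominant first chaos}) We have $C_0(\tau)\sim b_0\tau^{-\alpha_0}$ with $b_0>0$ and $\alpha_0\in(0,1)$. There are $K$ and $d_*$, with $d_0>2d_*-\frac12$, such that for all $\ell,\tau\ge1$ we have $|C_\ell(\tau)|\le KC_\ell(0)\tau^{2d_*-1}$, and $C_\ell$ has a spectral density bounded below by $C_\ell(0)/K$. Under this condition we set $\I=\{0\}$.
\end{itemize}

Condition A permits any ordering of the memory parameters, including ties. Condition A$'$ is a uniform version of case a in \cite{CMV}, and permits infinitely many multipoles with the same memory.

Call a continuous function $F$ on $[-1,1]$ \emph{peaked} if, for some $z_0<1$, it is strictly increasing on $[z_0,1]$ and $F\le F(z_0)$ on $[-1,z_0]$. A sufficient condition is
\begin{equation}\label{eq:peak}
F=\sum_\ell F_\ell P_\ell,\qquad F_\ell\ge0,\qquad \sum_\ell\ell^2F_\ell<\infty,\qquad F_\ell>0\text{ for some odd }\ell .
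\end{equation}
Indeed, such an $F$ is $C^1$, with $F'(1)>0$ and $F(z)<F(1)$ for $z<1$. Below, \emph{analytic} means real analytic on $(-1,1)$. For estimation we consider a family of unit-variance covariances $\Gamma_\vartheta$, indexed by an open set $\mathcal O\subset\R^p$.

\begin{itemize}
\item \textbf{Condition B.} (\emph{Smooth model}) Every $\Gamma_\vartheta$ satisfies Condition A with the same $\I$. The maps $\vartheta\mapsto\Gamma_\vartheta(\cdot,\tau)\in C[-1,1]$ are $C^2$, and $b_\ell,\alpha_\ell$ are $C^1$. At each $\vartheta$ there is $\eta>0$ such that $\|R(\cdot,\tau)\|_\infty+\|\partial_\vartheta R(\cdot,\tau)\|_\infty=O(\tau^{-1-\eta})$.

\item \textbf{Condition C.} (\emph{Regular parametrization}) There is a set $\mathcal N$ of positive lags such that $\vartheta\mapsto(\Gamma_\vartheta(\cdot,\tau))_{\tau\in\mathcal N}$ is injective and has injective differential. For $\tau\in\mathcal N$, each $\Gamma_\vartheta(\cdot,\tau)$ is peaked and analytic, and $\partial_\vartheta\Gamma_\vartheta(\cdot,\tau)$ is analytic.
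\end{itemize}

An \emph{observable} $W$ is a polynomial in finitely many of the variables $A(u;t)$, and $W^s$ is its translate by $s$ time units. We call $W$ \emph{multilinear} if no monomial contains the same time twice. Let $\mathcal H$ be the space of functions $h=\sum_{\ell\in\I}\sum_mh_{\ell m}Y_{\ell m}$. We write $h_\ell=(h_{\ell m})_m$, $c=h_{00}$ and $h^\perp=(h_\ell)_{\ell\ge1}$, and we call the line $h^\perp=0$ the \emph{axis}. The \emph{response} of $W$ is
\[
g_W(h)=\E[W(Z+h)],\qquad h\in\mathcal H,
\]
where the same $h$ is added at all times. Its Taylor coefficients play the role of loadings on the common long memory trends: under Condition B, $W$ has short memory once enough of them vanish (Proposition \ref{prop:clt}). On the axis, adding $h$ just moves the threshold from $u$ to $u-c$.

We record four elementary facts. First, for $\ell\in\I$ the matrices $(C_\ell(t_i-t_j))_{ij}$, with distinct $t_i$, are nonsingular, since $C_\ell(0)>0$ and $C_\ell(\tau)\to0$ \cite[Proposition 5.1.1]{BD}. Thus $g_W$ is the integral of a bounded function against a nondegenerate Gaussian density whose mean is linear in $h$. It is therefore entire, and we identify it with its Taylor series.

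Second, $g_W$ is rotation invariant. By Schur's lemma, every invariant power series has the form
\begin{equation}\label{eq:axis}
g(h)=g_{[0]}(c)+\frac12\sum_{\ell\in\I\setminus\{0\}}g_{[\ell]}(c)|h_\ell|^2+O(|h^\perp|^3).
\end{equation}
In particular, the gradient $\nabla_\ell g$ with respect to $h_\ell$ vanishes on the axis for $\ell\ge1$. The response of $A(u;0)$ is $a(h)=\int\Phi(h(x)-u)dx$, whatever the covariance. With $\varphi(c)=\phi(c-u)$,
\begin{equation}\label{eq:a}
a_{[0]}'=\varphi,\qquad a_{[\ell]}=\varphi'=(u-c)\varphi,\qquad \varphi'(0)=u\phi(u)\ne0 .
\end{equation}

Third, the response of a monomial is an average of orthant probabilities:
\begin{equation}\label{eq:orthant}
g_{A(u;t_1)\cdots A(u;t_n)}(h)=\int_{(\mathbb{S}^2)^n}\mathbb{P}\big(Z(x_i,t_i)>u-h(x_i),\ i\le n\big)\,dx .
\end{equation}
For distinct times, the covariance matrix of $(Z(x_i,t_i))_i$ dominates $(C_0(t_i-t_j))_{ij}$. It thus stays in a compact set of positive definite matrices, where orthant probabilities are smooth in the matrix and the thresholds. Under Condition B, the Taylor coefficients of the response of a multilinear observable are therefore $C^2$ in $\vartheta$.

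Fourth, we shall use the normal comparison inequality \cite[Theorem 4.2.1]{LLR} in the following form. Let two centered Gaussian vectors, possibly degenerate, have the same variances, all in $[\frac12,1]$. Suppose that their covariances differ only in entries where both have modulus at most $\frac14$. Then their orthant probabilities differ by at most $K$ times the sum of the absolute differences of the covariances, uniformly in the thresholds.

\section{Main Results}

\subsection{The algebra of responses}

We first compute the response of a product of two distant observables. For a multi-index $\bk=(k_\ell)_{\ell\in\I}$, set
\[
\langle f,g\rangle_\bk(h)=\prod_{\ell\in\I}\big(\nabla_{h_\ell}\cdot\nabla_{\bar h_\ell}\big)^{k_\ell}f(h)g(\bar h)\Big|_{\bar h=h},
\qquad \gamma_\ell(s)=b_\ell s^{-\alpha_\ell}.
\]
Throughout, $Q$ is an integer such that $Q\underline\alpha>1$ for the fields under consideration.

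\begin{lemma}\label{lem:exp}
Assume Condition A, and let $W_1,W_2$ have responses $f,g$. As $s\to\infty$,
\begin{equation}\label{eq:exp}
g_{W_1W_2^s}=\sum_{|\bk|<Q}\frac{\gamma(s)^\bk}{\bk!}\langle f,g\rangle_\bk+o(s^{-\overline\alpha}).
\end{equation}
Under Condition B, and for multilinear $W_1,W_2$, the $\vartheta$-derivative of the remainder is also $o(s^{-\overline\alpha})$.
\end{lemma}

\begin{proof}
We may take $W_1,W_2$ to be monomials, so that $W_1$ and $W_2^s$ depend on two disjoint finite windows of time. Define an auxiliary Gaussian field on these windows. On each window it has the law of $Z$. Between any time of the first and any time of the second, its covariance is $\sum_{\ell\in\I}(2\ell+1)\gamma_\ell P_\ell(\langle x,y\rangle)$. This field exists for small $\gamma$, because the coefficients with $\ell\in\I$ are nondegenerate on each window.

Shift the two windows by $h$ and $\bar h$, and let $F(\gamma,h,\bar h)$ be the expected product of the two observables for the auxiliary field. Integrating out the multipoles not in $\I$ expresses $F$ as the integral of a bounded function against a nondegenerate Gaussian density. The derivative of such a density in an off-diagonal covariance equals its mixed derivative in the two corresponding means. Hence $F$ is smooth, $\partial_{\gamma_\ell}F=\nabla_{h_\ell}\cdot\nabla_{\bar h_\ell}F$, and $F(0,h,\bar h)=f(h)g(\bar h)$. By Taylor's formula, $F(\gamma(s),h,h)$ equals the sum in \eqref{eq:exp} up to $O(s^{-Q\underline\alpha})$.

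The covariances of $Z$ and of the auxiliary field with $\gamma=\gamma(s)$ agree within the windows and differ by $o(s^{-\overline\alpha})$ between them. For a small fixed $\kappa>0$ and large $s$, both fields can be written in law as $Z^\circ+\xi$, where the $\xi(\cdot,t)$ are independent $N(0,\kappa I)$ vectors in $\mathcal H$, independent of $Z^\circ$. Apply the normal comparison inequality to the two fields $Z^\circ$. The expected products then differ by $o(s^{-\overline\alpha})$, uniformly over all time dependent shifts. Convolving with the density of $\xi$ gives the same bound for every $h$-derivative of $g_{W_1W_2^s}(h)-F(\gamma(s),h,h)$. This proves \eqref{eq:exp}.

In the multilinear case, use \eqref{eq:orthant} for both fields. For large $s$, the two covariance matrices lie in a fixed compact set of positive definite matrices and have bounded $\vartheta$-derivatives. By Condition B, their difference and its $\vartheta$-derivative are $o(s^{-\overline\alpha})$. The comparison estimate can therefore be differentiated. The same formula shows that the $\vartheta$-derivative of the Taylor remainder is $O(s^{-Q\underline\alpha}\log s)$.
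\end{proof}

We use this expansion in two settings. In each of them an observable $W$ gives a pair $\bg_W$ of invariant power series.

\begin{itemize}
\item \textbf{Setting (D).} There are two fields $Z,\widetilde Z$ satisfying Condition A, and $\bg_W=(g_W,\widetilde g_W)$, each component having its own variables. We allow either all observables or only the multilinear ones. We label the fields so that $\alpha_0\le\widetilde\alpha_0$. Pairs are multiplied componentwise.

\item \textbf{Setting (T).} Condition B holds, $\vartheta\in\mathcal O$ and $\nu\in\R^p$ are fixed, and a dot denotes the derivative at $\vartheta$ in the direction $\nu$. We allow only multilinear observables, and $\bg_W=(g_W,\dot g_W)$. Pairs are multiplied by Leibniz's rule.
\end{itemize}

Let $\mathcal S_N$ be the finite-dimensional space of the pairs $\bg_W$ modulo terms of degree at least $N$. Let $\mathcal S$ be the set of pairs of formal series whose truncation lies in $\mathcal S_N$ for every $N$. Thus $\mathcal S$ is the closure of $\{\bg_W\}$. We keep the notation $(g,\widetilde g)$ or $(g,\dot g)$ for its elements.

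In (T), define $\mathcal T$ in the same way from the series $g_W$ alone. Every $g\in\mathcal T$ has a \emph{lift} $(g,\dot g)\in\mathcal S$. Indeed, the lifts modulo degree $N$ form an inverse system of nonempty finite-dimensional affine spaces. The images at each level stabilize, so the inverse limit is nonempty.

A series is \emph{$\alpha$-reduced} if it involves no variable $h_\ell$ with $\alpha_\ell<\alpha$. A pair is $\alpha$-reduced if both components are so in (D), and if the first is so in (T). Define the bracket
\[
\{f,g\}_\alpha=\sum_{\ell:\,\alpha_\ell=\alpha}b_\ell\,\nabla_\ell f\cdot\nabla_\ell g .
\]
It extends to pairs componentwise in (D). In (T) we set
\begin{equation}\label{eq:br}
\{\bff,\bg\}_\alpha=\Big(\{f,g\}_\alpha,\ \{\dot f,g\}_\alpha+\{f,\dot g\}_\alpha+\sum_{\ell:\,\alpha_\ell=\alpha}\dot b_\ell\,\nabla_\ell f\cdot\nabla_\ell g\Big).
\end{equation}
We only use $0<\alpha\le\alpha_0$ in (D), and $0<\alpha\le\overline\alpha$ in (T).

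\begin{lemma}\label{lem:closed}
The space $\mathcal S$ is an algebra. If $\bff,\bg\in\mathcal S$ are $\alpha$-reduced, then $\{\bff,\bg\}_\alpha$ is an $\alpha$-reduced element of $\mathcal S$. The same statements hold for $\mathcal T$.
\end{lemma}

\begin{proof}
Fix $N$, and choose $W_1,W_2$ whose pairs agree with $\bff,\bg$ up to degree $N+Q$. For large $s$, the product $W_1W_2^s$ is an allowed observable. We compute modulo degree $N$. Letting $s\to\infty$ in Lemma \ref{lem:exp} gives $\bff\bg\in\mathcal S_N$.

Suppose that the pairs are $\alpha$-reduced. If $k_\ell>0$ for some $\ell$ with $\alpha_\ell<\alpha$, then $\langle f,g\rangle_\bk=0$. In (T), $\langle\dot f,g\rangle_\bk$ and $\langle f,\dot g\rangle_\bk$ vanish as well. The remaining terms with $\bk\neq0$ are $o(s^{-\alpha})$, except when $|\bk|=1$ and the multipole involved has exponent $\alpha$. Since $\dot\gamma_\ell(s)=(\dot b_\ell-b_\ell\dot\alpha_\ell\log s)s^{-\alpha_\ell}$, we get
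\[
s^\alpha\big(\bg_{W_1W_2^s}-\bff\bg\big)=\{\bff,\bg\}_\alpha+\mathbf y\log s+o(1)
\]
for a fixed pair $\mathbf y$, which is zero in (D). The left side lies in $\mathcal S_N$. Dividing by $\log s$ shows that $\mathbf y\in\mathcal S_N$, and then the bracket lies in $\mathcal S_N$ too. For $\mathcal T$, take lifts.
\end{proof}

The next lemma eliminates one group of variables by restriction to a critical manifold, as in the Morse lemma with parameters. Its point is that the operation stays inside $\mathcal S$. Split the variables of an $\alpha$-reduced series into $y=(h_\ell)_{\alpha_\ell=\alpha}$ and $w=(h_\ell)_{\alpha_\ell>\alpha}$. In the next two lemmas, statements about first components apply to both components in (D).

\begin{lemma}\label{lem:elim}
Let $\bU\in\mathcal S$ be $\alpha$-reduced, with $\nabla_yU=\kappa y+O(|h|^2)$ and $\kappa\neq0$. Let $y=\psi(w)=O(|w|^2)$ be the formal solution of $\nabla_yU=0$. Then every $\alpha$-reduced $\bg\in\mathcal S$ can be written as
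\[
\bg=\bg^\circ+\{\bU,\bff\}_\alpha,\qquad g^\circ(w)=g(\psi(w),w),
\]
with $\alpha$-reduced $\bg^\circ,\bff\in\mathcal S$. If $g=O(|h|^2)$, then $g^\circ$ and $f$ are $O(|h|^2)$.
\end{lemma}

\begin{proof}
The formal implicit function theorem gives $\psi$. Use the coordinates $y^*=y-\psi(w)$ and $w$, in which $\nabla_yU=(\kappa I+O(|h|))y^*$. The operator $V=\{U,\cdot\}_\alpha$ annihilates series in $w$ and preserves the ideal $\mathfrak a$ generated by $y^*$. It sends a monomial of degree $j_\ell$ in $y^*_\ell$ to $\kappa\sum_\ell b_\ell j_\ell$ times itself, plus terms of higher degree. This factor is nonzero for monomials in $\mathfrak a$. Hence $V$ is invertible on $\mathfrak a$, also modulo degree $N$, and preserves the order of vanishing there.

Let $f\in\mathfrak a$ solve $Vf=g-g^\circ$. By the Cayley--Hamilton theorem, the inverse of $V$ on $\mathfrak a$ modulo degree $N$ is a polynomial $\pi_N(V)$. Therefore $f=\pi_N(V)^2Vg$ modulo degree $N$. In (D), one polynomial serves for the direct sum of the two operators, so $(f,\widetilde f)\in\mathcal S$ by Lemma \ref{lem:closed}. (A component without $y$ variables has $\mathfrak a=0$.) In (T), the same lemma gives $f\in\mathcal T$, and we let $\bff$ be a lift. Finally, put $\bg^\circ=\bg-\{\bU,\bff\}_\alpha$.
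\end{proof}

Let $\ba$ be the pair of $A(u;0)$. In (T) it equals $(a,0)$.

\begin{lemma}\label{lem:axis}
Every $\bg\in\mathcal S$ agrees on the axis, in both components, with an $\alpha_0$-reduced $\widehat\bg\in\mathcal S$. For $\bg=\ba$ we can arrange that $\widehat a_{[\ell]}=\varphi'$ for all $\ell\ge1$ with $\alpha_\ell\ge\alpha_0$.
\end{lemma}

\begin{proof}
Run through the exponents $\alpha<\alpha_0$ of the fields involved, in increasing order. At each stage we have an $\alpha$-reduced $\bU\in\mathcal S$, initially $\ba$, with
\[
U=a_{[0]}(c)+\tfrac12\varphi'(c)\sum_{\ell\ge1,\ \alpha_\ell\ge\alpha}|h_\ell|^2+O(|h^\perp|^3).
\]
The variables $y$ do not include $c$, and $\nabla_yU=\varphi'(c)y+O(|h^\perp|^2)$. By \eqref{eq:a}, Lemma \ref{lem:elim} applies, and $\psi=O(|h^\perp|^2)$. Replace $\bg$ by $\bg^\circ$ and $\bU$ by $\bU^\circ$. The new $U$ has the displayed form with the variables $y$ deleted. The brackets that were subtracted vanish on the axis by \eqref{eq:axis}. The final $\bU$ is $\widehat\ba$.
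\end{proof}

\subsection{Identification of the covariance}

Under either of Conditions A and A$'$ the area series is mixing, so one infinite trajectory determines its law. We now show what this law determines in turn.

\begin{theorem}\label{thm:id}
Let $Z,\widetilde Z$ both satisfy Condition A, or both satisfy Condition A$'$. Suppose that $A(u;\cdot)$ and $\widetilde A(u;\cdot)$ have the same law for one $u\ne0$. Then:
\begin{itemize}
\item[(i)] $A(v;\cdot)$ and $\widetilde A(v;\cdot)$ have the same law for every $v\in\R$.
\item[(ii)] For every $\tau$, the functions $\Gamma(\cdot,\tau)$ and $\widetilde\Gamma(\cdot,\tau)$ have the same nondecreasing rearrangement on $[-1,1]$. They are equal if both are nondecreasing, or if both are peaked and analytic.
\item[(iii)] If each field has a finite metric factor and a nonzero odd multipole, then $\sigma_1=\widetilde\sigma_1$. If in addition $\Gamma(\cdot,0)$ and $\widetilde\Gamma(\cdot,0)$ are analytic, then $C_\ell(0)=\widetilde C_\ell(0)$ for all $\ell$.
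\end{itemize}
For $\tau\ne0$, conclusion (ii) needs only the equality of the means of multilinear observables.
\end{theorem}

\begin{proof}
\emph{Step 1: moving the threshold under Condition A.} Work in (D). By hypothesis, the two components of any element of $\mathcal S$ have the same constant term. The operator $V=\{\widehat\ba,\cdot\}_{\alpha_0}$ preserves the $\alpha_0$-reduced elements of $\mathcal S$. By \eqref{eq:axis}, it acts on their restrictions to the axis as
\begin{equation}\label{eq:V}
(g_{[0]},\widetilde g_{[0]})\longmapsto(b_0\varphi\,g_{[0]}',\ \widetilde b\,\varphi\,\widetilde g_{[0]}'),
\qquad \widetilde b=\widetilde b_0\mathbf 1_{\{\widetilde\alpha_0=\alpha_0\}} .
\end{equation}
The constant terms of $V\widehat\ba$ are $b_0\phi(u)^2$ and $\widetilde b\phi(u)^2$, so $\widetilde b=b_0$. Now take $\bg=\bg_W$. The constant terms of $V^k\widehat\bg$ give
\[
(\varphi\,\partial_c)^k(g_{[0]}-\widetilde g_{[0]})(0)=0,\qquad k\ge0 .
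\]
Since $\varphi(0)\ne0$ and responses are entire, $g_{[0]}=\widetilde g_{[0]}$. Thus $\E[W(Z+c)]=\E[W(\widetilde Z+c)]$ for all $c\in\R$ and all allowed $W$. Areas are bounded, so their moments determine their law, and (i) follows.

\emph{Step 2: the same under Condition A$'$.} Here the only variable is $c$. Fix $W$, and let $m(y)$ be the conditional mean of $Z(y,s)$ given the whole field on the window of $W$. Its variance $\epsilon$ does not depend on $y$. Regressing each multipole separately and using the lower bound on the spectral densities, we find
\[
\epsilon=O(s^{-2\alpha_0}+s^{4d_*-2})=o(s^{-\alpha_0}).
\]
The conditional mean of $A(u-c;s)$ is
\[
\int\Phi\Big(\frac{m(y)+c-u}{\sqrt{1-\epsilon}}\Big)dy=\Phi(c-u)+\varphi(c)\int m\,dy+O\Big(\epsilon+\int m^2dy\Big).
\]
Here $\int m\,dy$ is the regression of $a_{00}(s)$ on the window. Since $C_0(s-t)\sim b_0s^{-\alpha_0}$ for each fixed $t$, Gaussian integration by parts gives
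\begin{equation}\label{eq:expA}
g_{W\cdot A(u;s)}=a\,g_W+b_0s^{-\alpha_0}\varphi\,g_W'+o(s^{-\alpha_0}).
\end{equation}
To see that this holds for every Taylor coefficient, remove $c$ from $W(Z+c)$ by translating the monopole on the window. This introduces a smooth Gaussian likelihood ratio, independent of $s$, and changes $m$ to $m-c\mu$ with $\mu=O(s^{-\alpha_0})$. Each $c$-derivative at zero of the second-order remainder is then $O(\epsilon+\mu^2)$ in $L^2$.

Define $\mathcal S$ as in (D). By \eqref{eq:expA} and the argument of Lemma \ref{lem:closed}, it is stable under multiplication by $\ba$, and then under the map \eqref{eq:V}. Step 1 now applies with $\widehat\bg=\bg$.

\emph{Step 3: reading off the covariance.} Let $v>0$. The probability that two standard Gaussian variables with correlation $r$ both exceed $v$ vanishes at $r=-1$, and its $r$-derivative is their density at $(v,v)$. Also, $\langle x,y\rangle$ is uniform on $[-1,1]$ under $dx\,dy$. Hence
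\[
\E[A(v;0)A(v;\tau)]=\int_{-1}^1\frac{e^{-v^2/(1+r)}}{4\pi\sqrt{1-r^2}}\ \mathrm{Leb}\{z:\Gamma(z,\tau)>r\}\,dr .
\]
This is a Laplace transform in $v^2$, so it determines the rearrangement of $\Gamma(\cdot,\tau)$. A nondecreasing function equals its rearrangement, and a peaked function equals it near $z=1$. This proves (ii). For $\tau\neq0$, only multilinear observables were needed.

Under the hypotheses of (iii), both covariances at lag zero are peaked by \eqref{eq:peak}. They therefore agree near $z=1$, which gives $\sigma_1=\widetilde\sigma_1$. If they are analytic, they agree everywhere.
\end{proof}

\begin{remark}
Some restriction on the shape of the covariance is necessary for the equality in (ii). The field $Z((-1)^tx,t)$ has exactly the same areas as $Z$, and its covariance is $\Gamma((-1)^\tau z,\tau)$. It inherits Condition A whenever $\I$ contains only even multipoles.
\end{remark}

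\subsection{Polynomial cointegration of the excursion area}

From now on Condition B holds and $\vartheta\in\mathcal O$ is the true parameter. Call a multilinear observable \emph{flat} at $\vartheta$ if
\[
g_W(h)=g_W(0)+O(|h|^Q).
\]
This is a finite system of linear equations in the coefficients of $W$. The next result shows that its solutions are cointegrating vectors with short memory residuals. It is a counterpart, for products across time, of \cite[Proposition 2]{CMV}. A flat observable need not have high Hermite rank, so the Breuer--Major theorem does not apply directly.

\begin{proposition}\label{prop:clt}
Under Condition B, if $W$ is flat, then $\sum_s|\mathrm{Cov}(W,W^s)|<\infty$ and
\[
\frac1{\sqrt T}\sum_{t=1}^T(W^t-\E W)\to_d N\Big(0,\sum_{s\in\mathbb Z}\mathrm{Cov}(W,W^s)\Big).
\]
\end{proposition}

\begin{proof}
After a translation in time, $W^t=\int\omega(\xi_x^t)dx$, where $x=(x_0,\dots,x_n)$, $\xi_x^t=(Z(x_r,t+r))_{0\le r\le n}$, and $\omega$ is bounded. The vectors $\xi_x^t$ are nondegenerate, uniformly in $x$. The $q$-th chaotic component of $W^t$ has the symmetric kernel
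\begin{equation}\label{eq:kernel}
f_{q,t}=\int\sum_{r_1,\dots,r_q}\beta_{r_1\dots r_q}(x)\bigotimes_{i=1}^qZ(x_{r_i},t+r_i)\,dx .
\end{equation}
Here $q!\,\beta_{r_1\dots r_q}(x)$ is the corresponding partial derivative of $y\mapsto\E[\omega(\xi_x^0+y)]$ at zero, and it is bounded in $x$.

By \cite[Theorem 6.3.1]{NP}, it suffices to check three things for the normalized sums. The variance of the chaoses of order above $N$ must vanish as $N\to\infty$, uniformly in $T$. The variance of each chaos must converge. Finally, the contractions $F_T\otimes_rF_T$, $1\le r<q$, of $F_T=T^{-1/2}\sum_{t\le T}f_{q,t}$ must tend to zero.

Put $\rho(s)=K(1+|s|)^{-\underline\alpha}$. The canonical correlations of $\xi_x^0$ and $\xi_{x'}^s$ are at most $1\wedge\rho(s)$. Let $\varepsilon_N(x)$ be the $L^2$ norm of the part of $\omega(\xi_x^0)$ in the chaoses above $N$. Mehler's formula in canonical coordinates (compare \cite[Lemma 1]{Arcones}) bounds the lag $s$ autocovariance of the corresponding part of $W$ by $(\int\varepsilon_Ndx)^2\rho(s)^Q$, for $N\ge Q$. This is summable in $s$, and $\int\varepsilon_Ndx\to0$ by dominated convergence. The first requirement follows.

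For $q\ge Q$, we have $|\langle f_{q,0},f_{q,s}\rangle|\le K\rho(s)^q$, which is summable. Moreover,
\[
\|F_T\otimes_rF_T\|^2\le\frac K{T^2}\sum_{t_1,\dots,t_4\le T}\rho(t_1-t_2)^r\rho(t_2-t_3)^{q-r}\rho(t_3-t_4)^r\rho(t_4-t_1)^{q-r}.
\]
As $\rho\in\ell^q(\mathbb Z)$, this tends to zero by the standard estimate in the proof of the Breuer--Major theorem \cite[Theorem 7.2.4]{NP}.

For $q<Q$, let $X$ be the sum of the multipoles of $Z$ in $\I$, and write
\[
Z(x,t+r)=X(x,t)+\zeta_r(x,t).
\]
The variable $\zeta_r$ is an increment of $X$ plus the multipoles outside $\I$. By Condition B, its covariance at lag $s$ with $X$, or with any $\zeta_{r'}$, is bounded by a summable sequence $\rho_1(s)$, uniformly in space. Expand \eqref{eq:kernel} accordingly. The term containing only $X$ is the $q$-th Taylor tensor of $g_W$ evaluated on the variables $a_{\ell m}(t)$, $\ell\in\I$. It vanishes by flatness. Every other term has a factor $\zeta$, so $|\langle f_{q,0},f_{q,s}\rangle|\le K\rho_1(s)$.

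The squared norm of a contraction is an integral, with bounded weights, of sums of products of covariances along the sides of the cycle $t_1t_2t_3t_4$. Each vertex carries a factor $\zeta$, and so touches a side bounded by $K\rho_1$. Any set of sides covering the four vertices contains two opposite sides. Hence
\begin{align*}
\|F_T\otimes_rF_T\|^2&\le\frac K{T^2}\sum_{t_1,\dots,t_4\le T}\rho_1(t_1-t_2)\rho(t_2-t_3)\rho_1(t_3-t_4)\\
&\le\frac K{T^2}\sum_{t_2,t_3\le T}\rho(t_2-t_3)\to0 .
\end{align*}
The bounds above also prove that the autocovariances of $W$ are summable.
\end{proof}

Flat observables exist by a count of dimensions. However, their means might be insensitive to the parameter. This happens for every linear combination of areas, even at different thresholds. To rule it out for polynomials, we need a response with a nondegenerate critical point at the origin.

\begin{lemma}\label{lem:morse}
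In Setting (T), the algebra $\mathcal T$ contains a series $U=\frac12|h|^2+O(|h|^3)$.
\end{lemma}

\begin{proof}
Consider the multipoles $\ell\in\I\setminus\{0\}$ with $\alpha_\ell\ge\alpha_0$. Put $\beta_\ell=b_\ell/b_0$ if $\alpha_\ell=\alpha_0$, and $\beta_\ell=0$ otherwise. Let $V=b_0^{-1}\{\widehat a,\cdot\}_{\alpha_0}$. For an $\alpha_0$-reduced $g\in\mathcal T$, Lemma \ref{lem:axis} and \eqref{eq:axis} give
\begin{equation}\label{eq:Vell}
(Vg)_{[0]}=\varphi g_{[0]}',\qquad
(Vg)_{[\ell]}=\varphi g_{[\ell]}'+\varphi''g_{[0]}'+2\beta_\ell\varphi'g_{[\ell]} .
\end{equation}
Let $\chi$ be the formal series with $\chi(a_{[0]}(c)-a(0))=\varphi(c)^2$. Its derivative at that argument is $2\varphi'(c)$. Since $\mathcal T$ is a closed algebra, it contains $f=V\widehat a-\chi(\widehat a-a(0))$. Using $\varphi\varphi''-(\varphi')^2=-\varphi^2$, we obtain
\[
f_{[0]}=0,\qquad
f_{[\ell]}=2\varphi\varphi''+2(\beta_\ell-1)(\varphi')^2=2\varphi^2\big(\beta_\ell(u-c)^2-1\big).
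\]
When $g_{[0]}=0$, formula \eqref{eq:Vell} reads $\varphi^{2\beta_\ell}(Vg)_{[\ell]}=\varphi\,\partial_c(\varphi^{2\beta_\ell}g_{[\ell]})$. Therefore $(V^kf)_{[0]}=0$ and
\[
\varphi^{2\beta_\ell}(V^kf)_{[\ell]}=(\varphi\,\partial_c)^kG_{\beta_\ell},\qquad
G_\beta=2\varphi^{2+2\beta}\big(\beta(u-c)^2-1\big).
\]
The entire functions $G_\beta$ have different Gaussian decay rates for distinct $\beta$, so they are linearly independent. Since $\varphi(0)\neq0$, the vectors $((\varphi\partial_c)^kG_\beta(0))_\beta$, $k\ge0$, span the whole space indexed by the distinct values of $\beta_\ell$. Hence a finite linear combination $f^*$ of the $V^kf$ has $f^*_{[0]}=0$ and $f^*_{[\ell]}(0)=1$ for all the multipoles considered. Now take
\[
U=f^*+\frac{a-\widehat a}{u\phi(u)}+\frac{(a-a(0))^2}{2\phi(u)^2}.
\]
The second summand supplies $\frac12|h_\ell|^2$ for $\alpha_\ell<\alpha_0$, and the third supplies $\frac12c^2$.
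\end{proof}

\begin{theorem}\label{thm:coint}
Let $u\neq0$ and assume Conditions B and C. For every $\vartheta\in\mathcal O$ there are multilinear observables $W_1,\dots,W_p$, flat at $\vartheta$, such that the Jacobian of $\vartheta'\mapsto(\E_{\vartheta'}W_i)_{i\le p}$ at $\vartheta$ is the identity. In particular, at $\vartheta$ they have summable autocovariances and satisfy a joint central limit theorem.
\end{theorem}

\begin{proof}
The gradients at $\vartheta$ of the means of flat observables form a subspace of $\R^p$. Let $\nu$ be orthogonal to it; we must show that $\nu=0$. Work in (T) with this $\nu$, and set $\lambda(\bg)=\dot g(0)$. Every element of $\mathcal S$ agrees with some $\bg_W$ up to degree $Q$. Hence $\lambda(\bg)=0$ whenever $\bg\in\mathcal S$ has first component zero.

\emph{Step 1: $\lambda$ vanishes on $\mathcal S$.} Let $\bg\in\mathcal S$. By \eqref{eq:axis}, we can subtract multiples of $(1,0)$ and $\ba=(a,0)$ to obtain $g=O(|h|^2)$, without changing $\lambda(\bg)$. Let $\bU$ be a lift of the series in Lemma \ref{lem:morse}, and apply Lemma \ref{lem:elim} with $\alpha=\underline\alpha$:
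\[
\bg=\bg^\circ+\{\bU,\bff\}_\alpha,\qquad g^\circ=O(|h|^2),\quad f=O(|h|^2).
\]
By \eqref{eq:br}, each term in the second component of this bracket contains a gradient of $U$ or of $f$. Both gradients vanish at the origin, so $\lambda(\bg)=\lambda(\bg^\circ)$.

The same lemma, applied to $\bU$ itself, gives $\bU^\circ\in\mathcal S$ with $U^\circ=\frac12|w|^2+O(|w|^3)$. We can thus repeat the argument with $\bg^\circ$, $\bU^\circ$ and the next exponent. After finitely many steps no variables remain and the first component is zero. Consequently $\lambda(\bg)=0$.

\emph{Step 2: moving the threshold.} The restriction of $\widehat\ba$ to the axis is $(a_{[0]},0)$. The operator $V=\{\widehat\ba,\cdot\}_{\alpha_0}$ therefore acts on restrictions as
\[
(g_{[0]},\dot g_{[0]})\longmapsto\big(b_0\varphi g_{[0]}',\ b_0\varphi\dot g_{[0]}'+\dot b_0\varphi g_{[0]}'\big).
\]
From $0=\lambda(V\widehat\ba)=\dot b_0\phi(u)^2$ we get $\dot b_0=0$. Then $\lambda(V^k\widehat\bg)=0$ says that $(\varphi\partial_c)^k\dot g_{[0]}(0)=0$ for every $k$. So $\dot g$ vanishes on the axis for every $\bg\in\mathcal S$.

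\emph{Step 3: reading off $\dot\Gamma$.} Take $W=A(u;0)A(u;\tau)$ with $\tau\in\mathcal N$, and abbreviate $\Gamma=\Gamma_\vartheta(\cdot,\tau)$. Note that $\|\Gamma\|_\infty<1$. On the axis,
\[
\dot g_W(c)=\int_{-1}^1\frac{e^{-(u-c)^2/(1+\Gamma(z))}}{4\pi\sqrt{1-\Gamma(z)^2}}\,\dot\Gamma(z)\,dz .
\]
This entire function vanishes identically by Step 2. By uniqueness of Laplace transforms, the image under $\Gamma$ of the signed measure $\dot\Gamma(z)dz$ is zero. On $(z_0,1]$, the peaked function $\Gamma$ is injective and takes values that it takes nowhere else. Hence $\dot\Gamma=0$ there, and everywhere by analyticity. This holds for all $\tau\in\mathcal N$, so $\nu=0$ by Condition C.

The last assertion follows from Proposition \ref{prop:clt}, because linear combinations of flat observables are flat.
\end{proof}

\subsection{Statistical applications: estimation at the parametric rate}

The cointegrating vectors depend on the unknown parameter, and the rank of the equations defining them may jump. We deal with the first problem by iteration and with the second by thresholding.

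Let $\Theta\subset\mathcal O$ be compact, and fix $Q$ with $Q\underline\alpha>1$ on $\Theta$. List all products $A(u;t_1)\cdots A(u;t_n)$ with $0=t_1<\dots<t_n$, and let $M_j$ be the vector of the first $j$ of them. Let $\overline M_j$ be the average of the translates of $M_j$ that can be computed from $A(u;1),\dots,A(u;T)$. Put $m_j(\theta)=\E_\theta M_j$, with Jacobian $D_j(\theta)$. Let $B_j(\theta)$ be the matrix whose $i$-th row lists the Taylor coefficients, of degrees $1$ to $Q-1$, of the response of the $i$-th product. All these functions of $\theta$ are given by \eqref{eq:orthant}. A combination $w^\top M_j$ is flat at $\theta$ exactly when $w^\top B_j(\theta)=0$.

Under Conditions B and C, some $m_{j_1}$ is an injective immersion on $\Theta$. Indeed, by Theorem \ref{thm:coint}, each point has a neighbourhood on which some $m_j$ is an injective immersion. Cover $\Theta$ by finitely many such neighbourhoods. The pairs of points lying in no common neighbourhood form a compact set, and each such pair is separated by some $m_j$, by Theorem \ref{thm:id}(ii) and Condition C. Compactness gives $j_1$.

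Let $\Pi_{j,T}(\theta)$ be the orthogonal projector onto the eigenspaces of $B_j(\theta)B_j(\theta)^\top$ with eigenvalue at most $1/\log T$. The estimator has three steps.

\begin{enumerate}
\item Let $\vartheta^{(0)}$ be a measurable minimizer of $|\overline M_{j_1}-m_{j_1}(\theta)|$ over $\Theta$.

\item Let $j$ be the least integer up to $\log T$ for which the smallest eigenvalue of $D_j^\top\Pi_{j,T}D_j$, evaluated at $\vartheta^{(0)}$, exceeds $1/\log T$.

\item With $\Lambda_T=(D_j^\top\Pi_{j,T}D_j)^{-1}D_j^\top\Pi_{j,T}$, iterate
\[
\vartheta^{(i+1)}=\vartheta^{(i)}+\Lambda_T(\vartheta^{(i)})\big(\overline M_j-m_j(\vartheta^{(i)})\big),
\]
and set $\widehat\vartheta_T=\vartheta^{(Q)}$.
\end{enumerate}
If a step is undefined or an iterate leaves $\Theta$, let $\widehat\vartheta_T$ be a fixed point of $\Theta$.

\begin{theorem}\label{thm:est}
Let $u\ne0$ and assume Conditions B and C. For every $\vartheta$ in the interior of $\Theta$,
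\[
\sqrt T\,(\widehat\vartheta_T-\vartheta)\to_d N(0,\Sigma(\vartheta)),
\]
where $\Sigma(\vartheta)$ is finite and can be estimated consistently from the same areas.
\end{theorem}

\begin{proof}
Put $\delta=T^{-1/(2Q)}$. By the normal comparison inequality, the autocovariances of any fixed observable are $O(s^{-\underline\alpha})$. Thus $\overline M_j-m_j(\vartheta)=O_p(\delta)$ for each fixed $j$. Since $m_{j_1}$ is an injective immersion on a compact set, $\vartheta^{(0)}-\vartheta=O_p(\delta)$.

Let $\Pi_j$ be the orthogonal projector onto $\ker B_j(\vartheta)^\top$. If $\theta-\vartheta=O(\delta)$, the eigenvalues of $B_j(\theta)B_j(\theta)^\top$ split into a group of size $O(\delta)$ and a group bounded away from zero. For large $T$ the threshold separates the two groups. Perturbation of an isolated spectral projector then gives
\[
\|\Pi_{j,T}(\theta)-\Pi_j\|\le K|\theta-\vartheta| .
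\]
By Theorem \ref{thm:coint}, there is a least $j_0$ for which $\Pi_{j_0}D_{j_0}(\vartheta)$ is injective. The last display shows that the second step selects $j_0$ with probability tending to one. We drop this index from now on.

Let $\Lambda=(D^\top\Pi D)^{-1}D^\top\Pi$, evaluated at $\vartheta$. Then $\Lambda B(\vartheta)=0$, so the components of $\Lambda M$ are flat. By Proposition \ref{prop:clt}, the vector $S_T=\Lambda(\overline M-m(\vartheta))$ satisfies
\[
\sqrt T\,S_T\to_dN(0,\Sigma),\qquad \Sigma=\sum_{s\in\mathbb Z}\mathrm{Cov}(\Lambda M,\Lambda M^s).
\]
For $\theta$ as above, $\Lambda_T(\theta)D(\theta)=I$ and $\|\Lambda_T(\theta)-\Lambda\|\le K|\theta-\vartheta|$. Write $e_i=\vartheta^{(i)}-\vartheta$. As long as $e_i=O_p(\delta)$, Taylor's formula for $m$ gives
\[
e_{i+1}=\Lambda_T(\vartheta^{(i)})(\overline M-m(\vartheta))+O_p(|e_i|^2)=S_T+O_p(\delta|e_i|).
\]
By induction, $e_i=O_p(T^{-1/2}+\delta^{i+1})$. Since $\delta^Q=T^{-1/2}$, we get $e_{Q-1}=O_p(T^{-1/2})$, and hence $e_Q=S_T+o_p(T^{-1/2})$.

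Finally, let $\widehat G$ be the sum of the sample autocovariance matrices of $M$ over the lags $|s|\le\log T$. By normal comparison, each of them has $L^2$ error $O(\delta)$, uniformly over these lags. Therefore $\Lambda_T(\widehat\vartheta_T)\widehat G\Lambda_T(\widehat\vartheta_T)^\top$ differs by $O_p(\delta\log T)$ from the corresponding partial sum of the series defining $\Sigma$. It is thus consistent.
\end{proof}

\section{The fractional Gaussian noise model}

We finish with the model used for the simulations in \cite[Section 3]{CMV}, leaving all its variances and memory parameters free. For a fixed $L\ge1$, let $C_\ell=0$ for $\ell>L$, and
\begin{equation}\label{eq:fgn}
C_\ell(\tau)=\frac{C_\ell(0)}2\left(|\tau+1|^{2d_\ell+1}+|\tau-1|^{2d_\ell+1}-2|\tau|^{2d_\ell+1}\right),\qquad 0\le\ell\le L .
\end{equation}
Here $C_\ell(0)>0$, $\sum_\ell(2\ell+1)C_\ell(0)=1$ and $0<d_\ell<\frac12$. The parameter is
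\[
\vartheta=(C_1(0),\dots,C_L(0),d_0,\dots,d_L)\in\R^{2L+1}.
\]

\begin{corollary}
In the model \eqref{eq:fgn}, let $\vartheta$ be an interior point of a given compact parameter set, and let $u\ne0$. From $A(u;1),\dots,A(u;T)$ alone, the angular power spectrum, all the memory parameters and $\sigma_1$ can be estimated at rate $\sqrt T$, with a jointly Gaussian limit. The matrix $\Sigma(\vartheta)$ is nonsingular.
\end{corollary}

\begin{proof}
We have $C_\ell(\tau)=b_\ell\tau^{2d_\ell-1}+O(\tau^{2d_\ell-3})$ with $b_\ell=C_\ell(0)d_\ell(2d_\ell+1)$. Differentiating in $\vartheta$ costs a factor $\log\tau$ in the remainder. Thus Condition B holds with $\I=\{0,\dots,L\}$.

Each $\Gamma(\cdot,\tau)$ is a polynomial, and it is peaked by \eqref{eq:peak} because $C_\ell(\tau)>0$. The behaviour of $C_\ell(\tau)$ at infinity determines $b_\ell$ and $d_\ell$. Likewise, $\dot C_\ell(\tau)=(\dot b_\ell+2b_\ell\dot d_\ell\log\tau+o(1))\tau^{2d_\ell-1}$ determines $\dot b_\ell$ and $\dot d_\ell$. So Condition C holds with all positive lags. Apply Theorem \ref{thm:est} and the delta method.

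The whole field up to time $T$ consists of finitely many independent fractional Gaussian noises, so its Fisher information is $O(T)$ \cite{Dahlhaus}. The mean of $\Lambda\overline M$ has Jacobian $I$ at $\vartheta$. The Cram\'er--Rao inequality then bounds $T\,\mathrm{Var}(\Lambda\overline M)$ below by a positive multiple of $I$.
\end{proof}

The same information bound shows that observing the entire field would not give a better rate than $\sqrt T$. By contrast, the standard deviation of the averaged area is at least of order $T^{d_0-1/2}$.

Band limitation is not required by our theorems. For instance, one may take a convex combination of the covariance in \eqref{eq:fgn} with $r^{|\tau|}e^{\kappa(z-1)}$, where the weight in $(0,1)$, $r\in(0,1)$ and $\kappa>0$ are also unknown. Conditions B and C still hold: the behaviour at large lags determines the first component, and the second is then obtained by subtraction.

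\begin{remark}
The results use Gaussianity, the known mean and variance of the field, and the long memory of the monopole. Theorem \ref{thm:est} is parametric and pointwise in $\vartheta$. We do not claim that the estimator is efficient, we give no bound on the number of products it selects, and we have not studied its finite sample behaviour. The conjecture of \cite{CMV} on averaged periodograms is neither used nor proved here.
\end{remark}

\end{document}
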